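# Sharp ℓ∞ bounds for positive-definite modification of a covariance matrix, with the minimax rate for portfolio weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sparse covariance matrix estimator may have to be made positive definite before it is used. Cho et al. (2021) proved that a fixed-support modification preserves the matrix $\ell_\infty$ error $\alpha_n$ up to a constant. Under a smallness condition, they also bounded the $\ell_\infty$ error of the resulting minimum variance portfolio by a multiple of $\gamma_p^2\|\Sigma^{-1}\|_\infty^3\alpha_n/p$, where $\gamma_p$ is the largest eigenvalue of $\Sigma$. We give sharp forms of both results. The best constant in the first is 2. The second bound can be reduced to $\gamma_p\|\Sigma^{-1}\|_\infty^2\alpha_n/p$, and a linear program attains the reduced bound with no smallness condition. For Gaussian data with a sparse covariance matrix in high dimensions, we prove a lower bound that matches our upper bound in all parameters simultaneously. Below an explicit critical dimension the minimax rate changes, and we determine the second rate as well.

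**Keywords** Matrix $\ell_\infty$ norm · Minimax lower bound · Minimum variance portfolio · Phase transition · Positive definiteness · Sparse covariance matrix

## 1 Introduction

Thresholding estimates a large sparse covariance matrix at the optimal rate (Bickel and Levina 2008; Cai and Zhou 2012). Its output need not be positive definite (PD), which is an obstacle for procedures that invert the estimate. A leading example is the minimum variance portfolio (MVP). For a PD $p\times p$ matrix $X$, its variance and weights are

$$v(X)=\min_{\mathbf 1^\top x=1}x^\top Xx=\frac1{\mathbf 1^\top X^{-1}\mathbf 1},\qquad w(X)=v(X)X^{-1}\mathbf 1 .$$

Let $\Sigma$ be the true covariance matrix, with eigenvalues $0<\gamma_1\le\dots\le\gamma_p$. We write $\Omega=\Sigma^{-1}$, $v=v(\Sigma)$ and $w=w(\Sigma)$. The matrix norm $\|\cdot\|_\infty$ is the largest absolute row sum. On symmetric matrices it dominates the spectral norm $\|\cdot\|_2$.

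Rothman (2012) and Xue et al. (2012) enforce positive definiteness within a penalized problem. Choi et al. (2019) instead modify a given symmetric estimator $\widehat\Sigma$ by linear shrinkage. Their fixed support positive-definite (FSPD) modification $\widetilde\Sigma$ has smallest eigenvalue at least a prescribed $\epsilon>0$. Cho et al. (2021) develop this approach for the matrix $\ell_\infty$ norm. When $\|\widehat\Sigma-\Sigma\|_\infty\le\alpha_n$ with probability tending to one, they use the assumptions

**(A1)** $\epsilon<\gamma_1$;

**(A2)** $\gamma_p\|\Omega\|_\infty^2\alpha_n\to0$.

Their Theorem 1 gives $\|\widetilde\Sigma-\Sigma\|_\infty\le(1+C)\|\widehat\Sigma-\Sigma\|_\infty$ under (A1). Their Theorem 2 adds (A2) and gives, with probability tending to one,

$$\|w(\widetilde\Sigma)-w\|_\infty\le \frac{C\gamma_p\|\Omega\|_\infty^2\alpha_n}{p}\,\bigl(1+2\gamma_p\|\Omega\|_\infty\bigr).\tag{1}$$

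Related work concerns other losses. Callot et al. (2021) bound the $\ell_1$ error of the weights when $\Omega$ is sparse. Fonseca (2026) studies the excess variance and a first-order expansion of the weights. The closest optimality result is due to Lee and Lee (2021), who find the minimax relative $\ell_2$ error for sparse $\Sigma$ with $\gamma_1$ bounded away from zero. For bounded spectra it yields a coordinatewise error of order $\alpha_n/\sqrt p$ only. We know of no earlier lower bound for the loss in (1) that accounts for $\gamma_p$ and $\|\Omega\|_\infty$.

This paper makes three contributions. First, we show that the optimal constant for fixed-support modification is 2 in every dimension $p\ge4$. Second, we remove the last factor of (1), which exceeds the condition number of $\Sigma$, and we give an estimator that needs neither (A1) nor (A2). Third, we determine the minimax rate for the weights. Under (A2), the reduced bound is optimal in high dimensions, and a faster rate is optimal below a critical dimension.

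Section 2 treats the modification, and Section 3 gives the portfolio bounds. Section 4 establishes the minimax rate. Section 5 concludes.

## 2 The optimal constant for FSPD modification

Let $\widehat\gamma_1$ be the smallest eigenvalue of $\widehat\Sigma$. From now on we use the diagonal shift

$$\widetilde\Sigma=\widehat\Sigma+(\epsilon-\widehat\gamma_1)_+I,$$

which is a limiting case of the FSPD family. Part (a) below follows from the argument of Choi et al. (2019) and Cho et al. (2021). The converses (b) and (c) are new.

**Theorem 1** *Let $p\ge4$ and $\epsilon>0$.*

*(a) Under (A1), $\|\widetilde\Sigma-\Sigma\|_\infty\le2\|\widehat\Sigma-\Sigma\|_\infty$.*

*(b) For each $\kappa<2$ there are $\widehat\Sigma$ and $\Sigma$, satisfying (A1), such that every $X\succeq\epsilon I$ with $\operatorname{supp}X\subseteq\operatorname{supp}\widehat\Sigma$ has $\|X-\Sigma\|_\infty>\kappa\|\widehat\Sigma-\Sigma\|_\infty$.*

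*(c) Even without the support constraint, no map from symmetric matrices into $\{X\succeq\epsilon I\}$ satisfies (a) for all $\widehat\Sigma$ and $\Sigma$ with a constant below $2-2/p$.*

*Proof* Weyl's inequality gives $(\epsilon-\widehat\gamma_1)_+\le\|\widehat\Sigma-\Sigma\|_2$, which proves (a).

Let $\Pi$ be the cyclic shift matrix and put $P_j=2I-\Pi^j-\Pi^{-j}$. Since $x^\top P_jx=\sum_i(x_i-x_{i+j})^2$, we have $P_2\preceq4P_1$. For (b), take $\eta>0$ and

$$\widehat\Sigma=(\epsilon-2)I+4P_1,\qquad \Sigma=(\epsilon+\eta)I+4P_1-P_2 .$$

Then (A1) holds, and $\Sigma-\widehat\Sigma=\eta I+\Pi^2+\Pi^{-2}$ has norm $2+\eta$. Any $X$ as in (b) satisfies $\mathbf 1^\top(X-\widehat\Sigma)\mathbf 1\ge2p$, so some row $i$ of $X-\widehat\Sigma$ sums to at least 2. Row $i$ of $X-\Sigma$ therefore has absolute sum at least $2-\eta$ on the positions $i-1,i,i+1$, and exactly 2 on the others. The ratio of the two errors is at least $(4-\eta)/(2+\eta)$. Let $\eta\downarrow0$.

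For (c), fix $s>p/(p-2)$ and put $\widehat\Sigma=(\epsilon-1)I+tP_1$ and $\Sigma^{(i)}=\widehat\Sigma+s(I-2e_ie_i^\top)$. The kernel of $P_1$ is spanned by $\mathbf 1$, and $\mathbf 1^\top(\Sigma^{(i)}-\epsilon I)\mathbf 1=s(p-2)-p>0$. Hence all $\Sigma^{(i)}$ satisfy (A1) for large $t$. If $X$ is the image of $\widehat\Sigma$, some row $i$ of $X-\widehat\Sigma$ sums to at least 1. Then $\|X-\Sigma^{(i)}\|_\infty\ge1+s$, whereas $\|\widehat\Sigma-\Sigma^{(i)}\|_\infty=s$. Let $s\downarrow p/(p-2)$. □

## 3 Application to MVP

The results of this section are deterministic. Comparison with equal weights gives

$$v\le\gamma_p/p,\qquad \|w\|_\infty\le\gamma_p\|\Omega\|_\infty/p.\tag{2}$$

### 3.1 The plug-in allocation

The last factor of (1) comes from bounding the normalizing constant of the weights through $\|\widetilde\Sigma^{-1}-\Omega\|_\infty$. We use instead the monotonicity of $v(\cdot)$ in the Loewner order.

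**Lemma 1** *Let $X$ be symmetric with $\|\Omega\|_\infty\|X-\Sigma\|_\infty\le\delta<1$. Then $X$ is PD and*

$$\|w(X)-w\|_\infty\le\frac{2\delta}{1-\delta}\,\|w\|_\infty .$$

*No smaller function of $\delta$ is valid for all $p$.*

*Proof* The hypothesis implies $(1-\delta)\Sigma\preceq X\preceq(1+\delta)\Sigma$, so $|v(X)/v-1|\le\delta$. Multiplying $Xw(X)=v(X)\mathbf 1$ by $\Omega$ gives

$$w(X)-w=\{v(X)/v-1\}\,w-\Omega(X-\Sigma)\,w(X).$$

Thus $\|w(X)-w\|_\infty\le2\delta\|w\|_\infty+\delta\|w(X)-w\|_\infty$, which is the claim. Equality is approached as $p\to\infty$ for $\Sigma=I$ and $X=\operatorname{diag}(1-\delta,1+\delta,\dots,1+\delta)$. □

### 3.2 An allocation that does not need (A2)

The plug-in allocation requires some smallness condition. For instance, if $\Sigma=I$ and $\widehat\Sigma=\operatorname{diag}(0,1,\dots,1)$, then $w(\widetilde\Sigma)\to e_1$ as $\epsilon\to0$.

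Suppose that a bound $a$ on $\|\widehat\Sigma-\Sigma\|_\infty$ is available. Set $v_\pm=v(\widehat\Sigma\pm aI)$, with $v(X)=0$ when $X$ is not PD. Let $\widehat w_a$ be the $x$-component of a solution of the linear program

$$\begin{aligned}\underset{x,\nu,s}{\text{minimize}}\quad &s\\ \text{subject to}\quad&\mathbf 1^\top x=1,\quad\|x\|_\infty\le s,\quad\|\widehat\Sigma x-\nu\mathbf 1\|_\infty\le as,\quad v_-\le\nu\le v_+ .\end{aligned}\tag{3}$$

If (3) is infeasible, take equal weights. A tolerance proportional to the norm of the unknown is borrowed from the matrix uncertainty selector of Rosenbaum and Tsybakov (2010). Shi et al. (2020) also relax the first-order condition of the MVP, with an $\ell_2$ objective.

**Theorem 2** *Suppose that $\|\widehat\Sigma-\Sigma\|_\infty\le a$, and put $\delta=a\|\Omega\|_\infty$.*

*(a) If (A1) holds and $\delta\le1/4$, then*

$$\|w(\widetilde\Sigma)-w\|_\infty\le8\delta\|w\|_\infty\le\frac{8\gamma_p\|\Omega\|_\infty^2a}{p}.$$

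*(b) With no further assumption,*

$$\|\widehat w_a-w\|_\infty\le\min(4\delta,2)\,\|w\|_\infty\le\min(4\delta,2)\,\frac{\gamma_p\|\Omega\|_\infty}{p}.$$

*Proof* Part (a) follows from Theorem 1(a), Lemma 1 with $2\delta$ in place of $\delta$, and (2).

For (b), we have

$$(1-2\delta)\Sigma\preceq\widehat\Sigma-aI\preceq\Sigma\preceq\widehat\Sigma+aI\preceq(1+2\delta)\Sigma .$$

Hence $(1-2\delta)v\le v_-\le v\le v_+\le(1+2\delta)v$, the first inequality being trivial when $\delta\ge1/2$. Since $\Sigma w=v\mathbf 1$, the point $(w,v,\|w\|_\infty)$ is feasible. A solution $(x,\nu,s)$ therefore has $\|x\|_\infty\le s\le\|w\|_\infty$, which gives the bound $2\|w\|_\infty$. It also has $\|\Sigma x-\nu\mathbf 1\|_\infty\le2as$. The identity

$$x-w=\Omega(\Sigma x-\nu\mathbf 1)+(\nu/v-1)w$$

now gives the bound $4\delta\|w\|_\infty$. □

Lemma 1 applies equally to the $\ell_\infty$-FSPD estimator of Cho et al. (2021), so part (a) holds for it with other constants. Its condition is weaker than (A2), because $\gamma_p\|\Omega\|_\infty\ge1$.

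## 4 Minimax rate for the MVP allocation

### 4.1 The parameter class and the main result

We observe independent $X_1,\dots,X_n\sim N_p(0,\Sigma)$. For $0\le q<1$, let $\mathcal G_q(c)$ be the class of Cai and Zhou (2012): in each column, the $i$th largest off-diagonal absolute value $\xi_{(i)}$ satisfies $\xi_{(i)}^q\le c/i$, with $0^0=0$. Define

$$\mathcal U=\bigl\{\Sigma\in\mathcal G_q(c):\ \Sigma\succ0,\ \max_i\sigma_{ii}\le1,\ \gamma_p\le\Gamma,\ \|\Omega\|_\infty\le M\bigr\}.$$

The parameters $c,\Gamma,M$ may depend on $n$ and $p$. Every member has $\gamma_p\le1+c/(1-q)$, so the restriction $\Gamma\le c$ below is natural. Since (1) is a bound in probability, we study the minimax error

$$R=\inf\Bigl\{r>0:\ \sup_{\Sigma\in\mathcal U}\Pr\nolimits_\Sigma\bigl(\|\widehat w-w\|_\infty>r\bigr)\le\tfrac14\ \text{ for some estimator }\widehat w\Bigr\}.$$

Put $\lambda=\sqrt{(\log p)/n}$, $k=c\lambda^{-q}$ and $\alpha_n=k\lambda$. Thus $k$ is the effective number of entries in a row, and $\alpha_n$ is the rate of thresholding. Finally, let

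$$\psi_1=\frac{\Gamma M^2\alpha_n}{p},\qquad\psi_2=\sqrt{\frac{\Gamma M\log p}{np}},\qquad p_*=\Gamma M^3k^2,$$

so that $(\psi_1/\psi_2)^2=p_*/p$.

**Theorem 3** *Fix $q\in[0,1)$ and $\beta>1$. Assume that $3\le\Gamma\le c$, $M\ge4$, $\log p\le n$ and $p\ge(\Gamma M)^\beta$, and that $p$ exceeds a constant depending on $q$ and $\beta$. The following hold with constants depending only on $q$ and $\beta$.*

*(a) If $p\ge p_*^\beta$, then $R\asymp\min(\psi_1,\ \Gamma M/p)$.*

*(b) If $\Gamma M^2\alpha_n\le1$ and $p\log^2p\le p_*$, then $R\asymp\psi_2$.*

*(c) If $\Gamma M^2\alpha_n\le1$, then $\min(\psi_1,\psi_2)/\sqrt{\log p}\lesssim R\lesssim\min(\psi_1,\psi_2)$.*

The condition in (b) and (c) is a weak form of (A2). It implies

$$p_*=\frac{(\Gamma M^2\alpha_n)^2\,n}{\Gamma M\log p}\le\frac n2.\tag{4}$$

Cho et al. (2021) invoke the optimality of thresholding for $p\ge n^\beta$. In that setting, (A2) and (4) place us in case (a), so $R\asymp\psi_1$ and the bound (1) is too large by a factor of order $\Gamma M$.

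For example, take $q=0$, $c=\Gamma=3$, $M=n^{1/5}$ and $p=n^2$. Then (1) bounds $p\|w(\widetilde\Sigma)-w\|_\infty$ by a multiple of $n^{1/10}\sqrt{\log n}$, while the correct order is $n^{-1/10}\sqrt{\log n}$. In general, case (a) shows that the weights can be estimated uniformly to within $o(1/p)$ if and only if $\Gamma M^2\alpha_n\to0$.

The rest of this section proves Theorem 3, under its standing assumptions.

### 4.2 Upper bounds

Let $S=(s_{ij})=n^{-1}\sum_tX_tX_t^\top$. The universal thresholding estimator $\widehat\Sigma^{\rm BL}$ sets to zero the off-diagonal entries with $|s_{ij}|\le2\tau\lambda$, for a large absolute constant $\tau$. Part (i) below is the standard bound for it. Part (ii) rests on the known regression form and distribution of the sample MVP (Kempf and Memmel 2006; Okhrin and Schmid 2006).

**Proposition 1** *Uniformly over $\mathcal U$, with probability $1-O(1/p)$:*

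*(i) $\|\widehat\Sigma^{\rm BL}-\Sigma\|_\infty\le C_q\alpha_n$, where $C_q$ depends only on $q$;*

*(ii) if $p\le n/2$, then $\|w(S)-w\|_\infty\le\widehat r\le12\psi_2$, where $\widehat r=4\lambda\{v(S)\max_i(S^{-1})_{ii}\}^{1/2}$.*

*Proof* By Bernstein's inequality, $\max_{i,j}|s_{ij}-\sigma_{ij}|\le\tau\lambda$ with probability $1-O(1/p)$. On this event each off-diagonal error is at most $\min(|\sigma_{ij}|,3\tau\lambda)$. By the definition of $\mathcal G_q(c)$, these errors sum in each row to at most $c(3\tau\lambda)^{1-q}/(1-q)$. The diagonal adds at most $\tau\lambda\le\tau\alpha_n$. This proves (i).

For (ii), let the columns of $Z$ be a basis of $\mathbf 1^\perp$. Then $w(S)=w-Z\widehat z$, where $\widehat z$ is the least squares coefficient of $w^\top X_t$ on $Z^\top X_t$. Since $Z^\top\Sigma w=0$, the responses are $N(0,v)$ and independent of the regressors. Given the regressors,

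$$w(S)-w\sim N(0,vQ/n),\qquad Q=Z(Z^\top SZ)^{-1}Z^\top .$$

Here $Q\preceq S^{-1}$, because $S^{1/2}QS^{1/2}$ is a projection. With probability at least $1-2/p$, we thus have $|w_i(S)-w_i|\le2\lambda\{v(S^{-1})_{ii}\}^{1/2}$ for all $i$.

The variables $nv(S)/v$ and $n\Omega_{ii}/(S^{-1})_{ii}$ are standardized residual sums of squares, each with law $\chi^2_{n-p+1}$. All of them lie in $[n/4,2n]$ except with probability $O(pe^{-n/32})=O(1/p)$. Together with $v\le\Gamma/p$ and $\Omega_{ii}\le M$, this gives (ii). □

The two estimators can be combined without knowing $q,c,\Gamma$ or $M$. Form $\widetilde\Sigma$ from $\widehat\Sigma^{\rm BL}$ with $\epsilon=\lambda$. Use $w(S)$ if $p\le n/2$ and $\|w(\widetilde\Sigma)-w(S)\|_\infty>2\widehat r$, and use $w(\widetilde\Sigma)$ otherwise. For $p\le n/2$, on the event of Proposition 1, the triangle inequality bounds the error by $\min\{\|w(\widetilde\Sigma)-w\|_\infty,3\widehat r\}$. If $\Gamma M^2\alpha_n\to0$, then (A1) eventually holds because $\gamma_1\ge1/M$. By Theorem 2(a) and (4), the rule then attains $\min(\psi_1,\psi_2)$.

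### 4.3 Covariance matrices on trees

To show that both factors $M$ in $\psi_1$ are necessary, we need sparse matrices whose inverses have large row sums. Consider the complete binary tree of depth $h\ge0$ with root $o$, and let $|x|$ denote the depth of a vertex $x$. Put $H_{xy}=2^{-1/2}$ if $y$ is a child of $x$, and $H_{xy}=0$ otherwise. For $1\le K\le h+1$, let $D$ be diagonal with $D_{oo}=K$ and all other diagonal entries equal to 1. Define

$$T_{h,K}=\tfrac12(I-H)D^{-1}(I-H)^\top .$$

Let $A_g$ be obtained from $T_{g,g+1}$ by multiplying the row and the column of the root by $2^{-g/2}$.

**Lemma 2** *The matrices $T=T_{h,K}$ and $A=A_g$ are PD, with diagonal entries at most 1 and spectral norm at most 2. Their off-diagonal entries vanish outside the edges of the tree. Their inverses have nonnegative entries, whose sum is at least the number of vertices. Moreover, with absolute constants:*

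*(i) $(T^{-1})_{oo}=2K$, $\ (T^{-1}\mathbf 1)_o\asymp\|T^{-1}\|_\infty\asymp K2^{h/2}$, and $\mathbf 1^\top T^{-1}\mathbf 1\asymp(K+h)2^h$.*

*(ii) $\|A^{-1}\|_\infty\asymp\mathbf 1^\top A^{-1}\mathbf 1\asymp(g+1)2^g$, and $(A^{-1})_{ox}=2(g+1)$ for every leaf $x$.*

*(iii) The submatrix $G$ of $A^{-1}$ indexed by the leaves has entries at most 6 and row sums $\rho=2(2g+1)$.*

*Proof* The matrix $HH^\top$ is diagonal with entries 0 or 1, and the root column of $H$ is zero. Hence $\|H\|_2\le1$ and $2T=D^{-1}+HH^\top-H-H^\top$. This gives the claims on the entries and the spectral norm, and rescaling the root preserves them.

Write $z\le x$ if $z$ is $x$ or an ancestor of $x$. The $(z,x)$ entry of $(I-H)^{-1}$ is $2^{-(|x|-|z|)/2}$ if $z\le x$, and zero otherwise. Therefore

$$(T^{-1})_{xy}=2\sum_{z\le x,\ z\le y}D_{zz}\,2^{|z|-(|x|+|y|)/2}.\tag{5}$$

Row $z$ of $(I-H)^{-1}$ sums to $s_z=\sum_{i=0}^{h-|z|}2^{i/2}\asymp2^{(h-|z|)/2}$, and $s_z\ge1$. It follows that

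$$(T^{-1}\mathbf 1)_x\asymp(K+|x|)2^{(h-|x|)/2},\qquad \mathbf 1^\top T^{-1}\mathbf 1=2\sum_zD_{zz}s_z^2\asymp(K+h)2^h .$$

This proves (i) and the lower bound by the number of vertices.

The matrix $A^{-1}$ arises from $T_{g,g+1}^{-1}$ by multiplying the root row and column by $2^{g/2}$. By (5), its root-to-leaf entries equal $2(g+1)$. Its root row has sum of order $(g+1)2^g$, and its other rows have sums $O\{(g+1)2^{g/2}\}$. The total sum lies between that of $T_{g,g+1}^{-1}$ and the same quantity plus twice the root row sum. This proves (ii).

For leaves $x,y$, formula (5) gives $G_{xy}\le2^{1-g}(g+1+2^{g+1})\le6$. A vertex $z$ has $2^{g-|z|}$ leaves at or below it, so $\sum_yG_{xy}=2\sum_{z\le x}D_{zz}=2(2g+1)$. □

From now on $A=A_g$, where $g$ is the largest integer with $\|A_g^{-1}\|_\infty\le M/2$. Such an integer exists because $A_0^{-1}=2$. With $L=2^g$ denoting the number of leaves, Lemma 2 gives

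$$(g+1)L\asymp\rho L\asymp M,\qquad g+1\asymp\log M.\tag{6}$$

We call $T_{h,K}$ *admissible* if $\|T_{h,K}^{-1}\|_\infty\le M/2$. In that case $2^h\lesssim M^2$ and $K\le h+1\lesssim\log M$.

### 4.4 A testing bound

We link the leaves of one copy of $A$ to the roots of randomly chosen copies of $T$. Each of the two trees amplifies the effect of these links on one portfolio weight. We then bound the $\chi^2$ divergence of the mixture, as is usual for sparse functionals (see Collier et al. 2017). Put $\zeta=1-1/\beta$, so that $\Gamma M/p\le p^{-\zeta}$.

**Lemma 3** *There is $\eta_0>0$, depending only on $\beta$, with the following property. Let $T=T_{h,K}$ be admissible, let $m$ be an integer with $1\le m\le k/2$, and let $0<b\le\min\{\lambda,1/(Mm)\}$. Put*

$$N=\Bigl\lfloor\frac{p}{\Gamma\,\mathbf 1^\top T^{-1}\mathbf 1}\Bigr\rfloor,\qquad\theta=2nKb^2 .$$

*If*

$$Lm\le N\qquad\text{and}\qquad\theta\bigl(1+e^{6\theta}Mm^2/N\bigr)\le\eta_0\log p,\tag{7}$$

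*then $R\gtrsim\Gamma MK2^{h/2}mb/p$.*

*Proof* **Step 1: the null matrix.** Let $J=\lfloor p/(\Gamma\,\mathbf 1^\top A^{-1}\mathbf 1)\rfloor$. By (6), $J\gtrsim p^\zeta$. Let $\Sigma_0$ be block diagonal, with $J$ copies of $A$ and $N$ copies of $T$. By Lemma 2, these occupy at most $2p/\Gamma$ coordinates. Fill the remaining coordinates with blocks $\frac12(I+\mathbf 1\mathbf 1^\top)$ of size $\lfloor\Gamma\rfloor$, the last one possibly smaller.

A filling block of size $d$ has largest eigenvalue $(d+1)/2\le\Gamma$. Its inverse $2\{I-\mathbf 1\mathbf 1^\top/(d+1)\}$ has $\ell_\infty$ norm below 4 and entry sum below 2. Every column of $\Sigma_0$ has at most $\max(3,\Gamma-1)\le c$ nonzero off-diagonal entries, each of modulus at most 1. Thus $\Sigma_0\in\mathcal U$, and $\Omega_0=\Sigma_0^{-1}$ satisfies

$$\mathbf 1^\top\Omega_0\mathbf 1\lesssim p/\Gamma.\tag{8}$$

**Step 2: the alternatives.** A *slot* is a pair $(x,i)$, where $x$ is a leaf of $A$ and $1\le i\le m$. Choose uniformly and independently a copy $j$ of $A$ and an injection $\phi$ from the $Lm$ slots into the $N$ roots of the copies of $T$. Let $B$ be the $L\times N$ matrix with entry $b$ at each position $(x,\phi(x,i))$ and zeros elsewhere. Let $E$ be the symmetric $p\times p$ matrix that carries $B$ and $B^\top$ between the leaves of copy $j$ and those roots. Set $\Sigma_E=\Sigma_0-E$.

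We have $\|E\|_\infty=mb\le1/M$, and $\Omega_0$ has $\ell_\infty$ norm at most $M/2$ on the tree coordinates. Hence

$$\tfrac12\Sigma_0\preceq\Sigma_E\preceq\tfrac32\Sigma_0,\qquad\Sigma_E^{-1}=\sum_{r\ge0}(\Omega_0E)^r\Omega_0,\qquad\|\Sigma_E^{-1}\|_\infty\le M.\tag{9}$$

On the tree coordinates, the largest eigenvalue is at most $2+1/4\le\Gamma$. The column of a linked leaf has, off the diagonal, at most one tree entry and $m$ entries of modulus $b$. It meets the constraint of $\mathcal G_q(c)$, since $m+1\le k$ and $b^q\le c/k$. Every other tree column has at most three nonzero off-diagonal entries. Thus $\Sigma_E\in\mathcal U$.

**Step 3: separation.** Let $o$ be the root of copy $j$, and let $o'$ be the root of another copy of $A$. They have equal weights under $\Sigma_0$. On the tree coordinates, all terms of the series in (9) are entrywise nonnegative, and the row of $o'$ is unaffected by $E$. Therefore

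$$(\Sigma_E^{-1}\mathbf 1)_o-(\Sigma_E^{-1}\mathbf 1)_{o'}\ge(\Omega_0E\Omega_0\mathbf 1)_o=2(g+1)L\cdot mb\cdot u,$$

where $u\asymp K2^{h/2}$ is the root row sum of $T^{-1}$. By (8) and (9), $\mathbf 1^\top\Sigma_E^{-1}\mathbf 1\lesssim p/\Gamma$. Using (6), we obtain for every $E$

$$\|w(\Sigma_E)-w(\Sigma_0)\|_\infty\ge\tfrac12\{w_o(\Sigma_E)-w_{o'}(\Sigma_E)\}\ge\Delta,\qquad\Delta\asymp\frac{\Gamma MK2^{h/2}mb}{p}.\tag{10}$$

**Step 4: the $\chi^2$ divergence.** Let $\mathbb P_0$ be the law of the sample under $\Sigma_0$, and let $\overline{\mathbb P}$ be the mixture of its laws under $\Sigma_E$. Primes denote an independent copy of $(j,\phi)$. Gaussian integration gives

$$1+\chi^2(\overline{\mathbb P},\mathbb P_0)=\mathbb E\det(I-\Omega_0E\Omega_0E')^{-n/2}.$$

The integrals converge because $\Sigma_E^{-1}+\Sigma_{E'}^{-1}-\Omega_0\succ0$ by (9).

Split the coordinates into the copies of $A$ and the rest. Then $I-\Omega_0E\Omega_0E'$ is block diagonal, and its two blocks have equal determinants by Sylvester's identity. The submatrix of $\Omega_0$ on the $N$ roots is $2KI$. Hence the full determinant is 1 if $j\ne j'$, and it is $\det(I-Y)^2$ with $Y=2KB^\top GB'$ if $j=j'$. It follows that

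$$\chi^2(\overline{\mathbb P},\mathbb P_0)\le J^{-1}\,\mathbb E\det(I-Y)^{-n}.\tag{11}$$

We have $BB^\top=mb^2I$ and $\|G\|_2\le\rho$. Both $2K$ and $\rho$ are at most $M/2$, so $\|Y\|_2\le2K\rho mb^2\le1/4$. Since $|\operatorname{tr}Y^r|\le\|Y\|_F^2\|Y\|_2^{r-2}$ for $r\ge2$, the logarithmic series gives

$$-\log\det(I-Y)\le\operatorname{tr}Y+\|Y\|_F^2 .$$

By (6), the second term satisfies

$$n\|Y\|_F^2\le n(2K\rho)^2Lm^2b^4\le2\theta K\rho^2L/M^2\lesssim\theta(\log M)^2/M\lesssim\theta .\tag{12}$$

For the first term, fix $\phi'$. For a slot $s=(x,i)$ and a root $l$, put $z_{sl}=e^{\theta G_{xy}}-1$ if $l=\phi'(y,i')$ for some slot $(y,i')$, and $z_{sl}=0$ otherwise. Then $z_{sl}\ge0$ and $e^{n\operatorname{tr}Y}=\prod_s(1+z_{s,\phi(s)})$.

Any $r$ given slots take $r$ given values with probability at most $(N-r)!/N!\le(e/N)^r$. Expanding the product and using Lemma 2(iii), we find

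$$\mathbb E\,e^{n\operatorname{tr}Y}\le\exp\Bigl\{\frac{e\,m^2}{N}\sum_{x,y}\bigl(e^{\theta G_{xy}}-1\bigr)\Bigr\}\le\exp\Bigl(\frac{e\,m^2\theta e^{6\theta}\rho L}{N}\Bigr).\tag{13}$$

By (6), (7) and (11)–(13), $\chi^2(\overline{\mathbb P},\mathbb P_0)\le J^{-1}p^{C\eta_0}$ for an absolute constant $C$. With $\eta_0=\zeta/(2C)$, this is $O(p^{-\zeta/2})$. The total variation distance is therefore below $1/2$ for large $p$.

Suppose that an estimator $\widehat w$ had error at most $r<\Delta/2$ with probability at least $3/4$ throughout $\mathcal U$. By (10), the event $\{\|\widehat w-w(\Sigma_0)\|_\infty\le r\}$ would have probability at least $3/4$ under $\mathbb P_0$ and at most $1/4$ under $\overline{\mathbb P}$. This is impossible, so $R\ge\Delta/2$. □

### 4.5 Proof of Theorem 3

**Upper bounds.** Proposition 1(i) and Theorem 2(b), with $a=C_q\alpha_n$, give $R\lesssim\min(\psi_1,\Gamma M/p)$ in all cases. If $\Gamma M^2\alpha_n\le1$ and $\psi_2\le\psi_1$, then $p\le p_*\le n/2$ by (4). Proposition 1(ii) then gives $R\lesssim\psi_2$.

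For the lower bounds we use two families of trees, one with $K=1$ and one with $K=h+1$. In either family, let $\bar h$ be the largest integer such that all depths $0,\dots,\bar h$ are admissible. By Lemma 2, $K2^{h/2}\asymp M$ at $h=\bar h$. Also $\bar h\lesssim\log p$.

**Lower bound in (a).** Take $K=1$, $h=\bar h$, $m=\lfloor k/2\rfloor$ and $b=\min\{\eta\lambda,1/(Mm)\}$, where $\eta^2=\min(\zeta/24,\eta_0/4)$. We have $\mathbf 1^\top T^{-1}\mathbf 1\lesssim M^2\log p$ and $p/p_*\ge p^\zeta$. Hence

$$N\gtrsim Mk^2p^\zeta/\log p .$$

Since $\theta\le2\eta^2\log p$, both conditions in (7) hold for large $p$. Lemma 3 gives $R\gtrsim\Gamma M^2\min(\alpha_n,1/M)/p$, as required.

**Lower bounds in (b) and (c).** Fix one of the two families and take $b=(2nK)^{-1/2}$. Then $\theta=1$ and $b\le\lambda$. For $m\le k/2$ we also have $Mmb\le M\alpha_n\le1$. Define

$$\xi(m,h)=\Gamma Mm^2(K+h)2^h/p .$$

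Starting from $(m,h)=(1,0)$, increase $m$ by unit steps to $\lfloor k/2\rfloor$, and then increase $h$ by unit steps to $\bar h$. Along this path, $\xi$ starts at a value at most 1 and grows by a factor of at most 6 per step. Choose the last point at which $\xi\le\eta\log p$, where $\eta>0$ is a small constant depending on $\beta$.

We verify (7) at this point. Let $N_0=p/(\Gamma\,\mathbf 1^\top T^{-1}\mathbf 1)$, so that $N=\lfloor N_0\rfloor$. By Lemma 2 and (6), with absolute constants,

$$N_0\asymp\frac{Mm^2}{\xi},\qquad\frac{N_0}{Lm}\asymp\frac{m\log M}{\xi}.$$

If $mM\le p^{\zeta/4}$, then $\xi\lesssim p^{-\zeta}m^2M^3\le p^{-\zeta/4}$, so $N_0\ge Lm$ for large $p$. Otherwise $m\log M\ge\log(mM)\ge(\zeta/4)\log p$, so $N_0\ge Lm$ for small $\eta$. In both cases $N\ge Lm$ and $N\ge N_0/2$. Thus $Mm^2/N\lesssim\xi\le\eta\log p$, and (7) holds for small $\eta$ and large $p$.

Lemma 3 now gives

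$$R^2\gtrsim\frac{\Gamma^2M^2K2^hm^2}{np^2}=\frac{\Gamma M}{np}\cdot\frac{K}{K+h}\cdot\xi .$$

If the chosen point is the end of the path, then $m\asymp k$ and $K^22^h\asymp M^2$. If it is not, then $\xi>(\eta/6)\log p$. Consequently

$$R^2\gtrsim\min\Bigl\{\frac{\psi_1^2}{K\log p},\ \frac{K}{K+h}\,\psi_2^2\Bigr\}.$$

The family $K=1$ yields $R^2\gtrsim\min(\psi_1^2,\psi_2^2)/\log p$, which proves (c). The family $K=h+1$ yields $R^2\gtrsim\min(\psi_1^2/\log^2p,\ \psi_2^2)$. This minimum equals $\psi_2^2$ when $p\log^2p\le p_*$, which proves (b). □

## 5 Conclusion

We have obtained sharp forms of the two theorems of Cho et al. (2021). For the covariance matrix, the worst-case cost of positive definiteness with a fixed support is a factor of exactly 2. For the portfolio, the factor $1+2\gamma_p\|\Omega\|_\infty$ in (1) is unnecessary, and the linear program (3) dispenses with (A1) and (A2).

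Under (A1) and (A2), the FSPD portfolio is minimax rate-optimal well above the critical dimension $p_*=\Gamma M^3k^2$, and the sample MVP is rate-optimal well below it. For bounded $\Gamma$ and $M$, the transition occurs at $k\asymp\sqrt p$, as it does for a linear functional of a sparse mean vector (Collier et al. 2017).

Two questions remain open. Between cases (a) and (b) of Theorem 3, our bounds differ by a factor of at most order $\sqrt{\log p}$. We have also not determined the rate when $\Gamma M^2\alpha_n>1$ and $p<p_*^\beta$, or when $p<(\Gamma M)^\beta$, although Theorem 2(b) still gives an upper bound there.
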